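# Alphabet Size and the Cost of Finding a Signature Table Schema

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Bounds are given on the time needed to find the form of a signature table system from the complete truth table of a binary valued function of $n$ inputs, each having a fixed number $q$ of values. For table alphabets of size $2^{o(\sqrt n)}$, a randomized procedure finds every usable group of inputs in time $q^{n+o(n)}$, which is nearly linear in the data. Under the strong exponential time hypothesis, large alphabets are shown to be more expensive. Deciding whether some $k=\lfloor\sigma n\rfloor$ inputs can pass through an alphabet of size $K$, for $K$ up to $q^{\beta n}$ and $0<\beta\le\sigma<1$, requires essentially $\binom nk q^{\beta n}$ steps. At $\beta=\sigma$ this determines the exact exponential base for every rational $\sigma$. Under the same hypothesis, the exact base for finding a smallest system is $q+1$.**

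## I. Introduction

A learning program built on signature tables can adjust its table entries, but someone must first decide which features are to share a table. Samuel [1] and Griffith [2] used such systems with the grouping fixed in advance. Biermann, Fairfield, and Beres [3] characterized the functions that a given grouping can represent, and they proposed deriving the grouping from the function itself. Their procedure examines a matrix for every subset of the inputs, draws out a subset whose matrix has few distinct rows, and repeats. For $n$ inputs with $q$ values each, one such step handles $(2q)^n$ matrix entries. They remarked on the expense and left open whether an exact solution could be found much faster.

The same matrices occur in switching theory (Ashenhurst [4], Curtis [5]). Subsets with two distinct rows have a special structure which permits efficient algorithms (Bertacco and Damiani [6]). For general row counts, the closest earlier result is that of Friedman and Supowit [7], whose method for ordering decision diagrams obtains the counts for all subsets of $n$ binary inputs in about $3^n$ steps. Tani [8] has given a faster quantum algorithm for that ordering problem, and systems of two-input tables have recently reappeared as tree decision diagrams (Capelli *et al.* [9]). Related minimization problems are hard when the function is given as a diagram (Bollig and Wegener [10]) or is only partly specified (Ilango [11]). Those results do not apply to complete truth tables, where the time is polynomial in the data and the question is the exponent.

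This paper will show how far the search in [3] can be improved and how the answer depends on the alphabet sizes. Section II gives general algorithms, and Section III gives a nearly linear one for small alphabets. Section IV gives a lower bound which grows in proportion to the alphabet size, and Section V shows that the base $q+1$ for finding a smallest system cannot be reduced. Both lower bounds concern exact solutions and assume the strong exponential time hypothesis.

## II. Three Synthesis Problems and Their Direct Solution

Fix $q\ge2$, let $Q=\{0,\dots,q-1\}$, and let $f:Q^n\to\{0,1\}$ be given as a list of $q^n$ values. A *signature table system* is a rooted tree of lookup tables. Each variable is a direct input to exactly one table, and the output of each nontop table is an input to its parent. Table $t_w$ has an output alphabet of size $n_w$, and its number of entries is the product of its input alphabet sizes. Its *base set* $S_w$ consists of the variables entering it or any table below it. A *schema* is a system with its entries left blank.

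The matrix $M(f,S)$ has a row for each assignment to the variables of $S$ and a column for each assignment to the other variables, which will be called *free*. Its entries are the values of $f$. Let $R(S)$ be its number of distinct rows. By [3, Theorem 1], a schema can be filled in to compute $f$ if and only if

$$n_w\ge R(S_w)\quad\text{for every }w.\tag{1}$$

We will also use the elementary inequality $R(S\cup S')\le R(S)R(S')$ for disjoint sets. Three problems will be considered.

1) *Drawing out:* Given $k$ and $K$, is there a set $S$ of $k$ variables with $R(S)\le K$?

2) *Wiring:* Given a schema with at most $2n$ tables, specified alphabet sizes, and $n$ unlabeled input positions, can the variables be attached to the positions so that (1) holds? Drawing out is the case of two tables.

3) *Minimization:* What is the least cost of a system computing $f$? The cost of $t_w$ is its number of entries times $\lambda(n_w)$. One may take either $\lambda(a)=1$, which counts entries, or $\lambda(a)=\max(1,\lceil\log a\rceil)$, which counts bits.

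As an illustration, the function of [3, Fig. 7] has $R(\{x_1,x_3\})=2$. Drawing out this pair replaces one table of 16 entries by tables of 4 and 8 entries.

Logarithms are to base two, $H$ is the binary entropy function, and $O^*$ suppresses factors polynomial in $n$. Algorithms run on a random access machine and may be randomized, with error probability at most $1/3$.

*Theorem 1:* If $t_w$ and the tables below it have $k_w$ input positions in all, the wiring problem can be solved in time

$$O^*\Big(q^n+\max_w\binom n{k_w}q^{k_w}\Big).$$

The minimization problem can be solved in time $O^*((q+1)^n)$.

A proof appears in the Appendix. Rows are compared by algebraic fingerprints in the manner of Blum, Chandra, and Wegman [12], and one transform of the truth table makes the fingerprints for any $S$ available in $O^*(q^{|S|})$ steps. Minimization needs a further argument because a table may have any number of inputs.

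## III. A Shortcut for Small Alphabets

Practical systems have small alphabets, and one might hope to recognize a small $R(S)$ by sampling a few rows. This does not give an exact method, since a row pattern may occur only once among exponentially many rows. Nevertheless, the cost of the whole search can be brought close to the cost of reading the data.

*Theorem 2:* If $K=2^{o(\sqrt n)}$, all sets $S$ with $R(S)\le K$ can be listed, together with their values $R(S)$, in time $q^{n+o(n)}$. The same time suffices for drawing out with bound $K$ and for wiring any schema whose alphabets have size at most $K$.

The procedure first discards every set whose matrix has rank above $K$. The surviving sets are used to cut the variables into parts which interact only through small matrices. If all parts become small, each survivor is cheap to check. If a large part resists cutting, checks are expensive but survivors are correspondingly few. The Appendix shows that these effects balance. No limit is placed on the number of inputs to a table.

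## IV. Evaluating the Cost of Drawing Out One Table

The *strong exponential time hypothesis* (SETH), which originates with Impagliazzo and Paturi [13], asserts that for every $\delta>0$ there is a $c$ such that satisfiability of $c$-CNF formulas on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$. It is assumed here for randomized algorithms. Our reductions are deterministic, so its deterministic form suffices against deterministic algorithms.

*Theorem 3:* Assume SETH. Fix $0<\beta\le\sigma<1$ with $\sigma$ rational, and let

$$\Gamma=\max\{q,\;2^{H(\sigma)}q^{\beta}\}.$$

For no $\Gamma_0<\Gamma$ can the drawing out problem, restricted to $k=\lfloor\sigma n\rfloor$ and $K\le q^{\beta n}$, be solved in time $O(\Gamma_0^{\,n})$.

At $\beta=\sigma$ this matches Theorem 1. With binary inputs, for example, the best possible base is 2 for $\sigma$ up to about $0.227$. It is $3/2^{1/3}$ at $\sigma=1/3$, $2\sqrt2$ at $\sigma=1/2$, and 3 at $\sigma=2/3$. The theorem also limits Section III. For $q=2$ and $\sigma=1/2$ it gives base $2^{1+\beta}$, so nearly linear time is lost for alphabets of size $2^{\beta n}$, however small the positive constant $\beta$ may be.

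The difficulty in the proof is that a table of only $q^n$ bits must conceal a search over many more than $q^n$ possibilities. These possibilities will be the rows of all the different matrices. The variables are divided into sets $X,Y,Z$, where $m=|X|=n-o(n)$, and the following parameters are used for large $n$:

$$\Delta=\lceil\log^2n\rceil,\quad D=\lceil\sqrt n\log n\rceil,\quad \ell=q\lceil n^{0.6}\rceil,\quad h=\lceil n^{0.7}\rceil,\quad |Z|=\lceil n^{0.8}\rceil.$$

Three devices are needed.

The first turns a formula into a search for a partial assignment. A *pattern* is an assignment to some of the variables of $X$. Its *size* is the number of variables assigned, and its *weight* is the number assigned nonzero values. A pattern is *short* if its size is at most $D$. There are $d=2^{O(\sqrt n\log^2n)}$ short patterns. Some will be declared *forbidden*, and a pattern containing no forbidden pattern is *admissible*. The encoding by blocks of fixed size follows an idea of Cygan *et al.* [14].

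*Lemma 1:* Fix $0<\omega<\sigma<1$, $\eta>0$, and $c$. Let $\kappa=\sigma n+o(n)$ and $\mu=\omega n+o(n)$ be integers, and put

$$E=H(\sigma)+\sigma H(\omega/\sigma)+\omega\log(q-1).$$

For large $n$, a $c$-CNF formula $\varphi$ with nonempty clauses and at most $(1-\eta)En$ variables can be converted in time $2^{o(n)}$ into a set of nonempty short forbidden patterns such that

1) no admissible pattern has size above $\kappa$;
2) if $\varphi$ is satisfiable, some admissible pattern has size $\kappa$ and weight $\mu$;
3) if $\varphi$ is unsatisfiable, every admissible pattern has size below $\kappa-\Delta$.

The second device makes admissibility visible as one missing row. For a full assignment $x$ to $X$ and a short pattern $\pi$, define

$$\tau(x,\pi)=\begin{cases}\pi&\text{if $x$ does not contain $\pi$},\\ \textit{bad}&\text{if $x$ contains $\pi$ and $\pi$ is forbidden},\\ \textit{good}&\text{otherwise.}\end{cases}$$

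Write $b(s)=\sum_{i\le D}\binom si$.

*Lemma 2:* Let $u$ be a pattern of size $s$, and let $C$ be a nonempty set of completions of $u$ on which no variable unassigned by $u$ is constant. As $\pi$ ranges over the short patterns, the number of distinct functions $\tau(\cdot,\pi)$ on $C$ is $d-b(s)+1$ if $u$ is admissible and $d-b(s)+2$ otherwise.

For example, take two binary variables and $D=1$, and forbid only the pattern $x_1=1$. There are five short patterns. They give five functions of $x_2$ when $x_1=1$. They give only four when $x_1=0$, because the empty pattern and the pattern $x_1=0$ then both yield the constant *good*.

The third device reduces a many-valued output to one bit. It adapts the weighted sum function of Savický and Žák [15]. Let a *record* $\rho(x,y)$ be a string of $O(n)$ bits arranged in fixed fields. Append a digit-by-digit binary code for $z$ to obtain an *extended record* of length $L$. Choose a prime $p=O(n)$ with $p>\max(2L,n)$. Number the variables of $X\cup Z$ as $v_1,v_2,\dots$, and let the *pointer* be $\psi=\sum_i iv_i\bmod p$. The *pointer function* is 1 if $\psi=0$, is bit $\psi$ of the extended record if $1\le\psi\le L$, and is 0 otherwise.

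*Lemma 3:* Let $I$ consist of $h$ variables of $X\cup Z$, and fix an integer $j$ with $|j-h/2|\le q$. Call an assignment of $j$ ones and $h-j$ zeros to $I$ a *setting*. For any values of the other variables, the settings produce every pointer value. If two assignments to the other variables give equal values of the pointer function under every setting, then their extended records agree at each position where neither depends on the setting.

The lemmas and Theorem 3 are proved in the Appendix.

## V. The Cost of a Smallest System

Theorem 3 does not by itself show that minimization is expensive. A designer who may choose any tree could avoid the sets whose row counts are hard to determine. The following theorem shows that this freedom does not help.

*Theorem 4:* Assume SETH. For every $q\ge2$, either choice of $\lambda$, and every $\Gamma_0<q+1$, the minimization problem cannot be solved in time $O(\Gamma_0^{\,n})$.

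The cost of a given tree can be evaluated in time $O^*(q^n)$, so the bound also applies to algorithms which return only an optimal tree. The proof constructs a function for which every optimal system is a chain of tables. Additional repeated rows make it profitable to place a table near the level where an admissible pattern can be detected. The optimal cost then reveals whether the formula is satisfiable.

## VI. Conclusion

Alphabet sizes were shown in [3] to limit what a signature table system can represent. They also affect how hard its form is to find. With alphabets of size $2^{o(\sqrt n)}$, every usable group of inputs can be found in nearly linear time. With unrestricted alphabets, and assuming SETH, the exponential bases given by Theorem 1 are the best possible for drawing out a fixed fraction of the inputs and for minimization. The exact cost for intermediate alphabet sizes remains open. So does the cost of approximate minimization, since the differences in cost used in the proofs are very small relative to the total.

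## Appendix

We use the fact that a nonzero polynomial of degree $a$ over a finite field $\mathbb F$ vanishes at a random point with probability at most $a/|\mathbb F|$ (Schwartz [16]). Take $\mathbb F$ of characteristic two with $2^{Cn}$ elements, where the constant $C$ is large enough for the union bounds below. Let $\Lambda=O(n)$ bound $\lambda(a)$ for all $a\le q^n$.

### Proof of Theorem 1

*Row counts.* For each variable $v$, put $\alpha_v(0)=1$ and choose $\alpha_v(1),\dots,\alpha_v(q-1)$ at random in $\mathbb F$. Give row $u$ of $M(f,S)$ the fingerprint

$$\sum_y f(u,y)\prod_{v\notin S}\alpha_v(y_v).$$

Distinct rows give distinct polynomials of degree at most $n$. With high probability they therefore have distinct fingerprints for all $S$ simultaneously.

Along each coordinate $v$ of the truth table, apply the invertible map

$$(g_0,\dots,g_{q-1})\mapsto\Big(\sum_a\alpha_v(a)g_a,\;g_1,\dots,g_{q-1}\Big).$$

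This takes $O^*(q^n)$ steps. Given $S$, extract the transformed entries whose coordinates outside $S$ are zero, and invert the maps along $S$. The result is the list of fingerprints, and sorting it gives $R(S)$ in time $O^*(q^{|S|})$.

*Wiring.* Proceed upward through the schema. A set $S$ can be attached to the subtree at $t_w$ exactly when $R(S)\le n_w$ and $S$ is a disjoint union of one attachable set for each child and one singleton for each direct input. Given two families of sets, all disjoint unions of a member of each can be listed in time $O^*(2^n)$ by fast subset convolution (Björklund *et al.* [17]). Only row counts for sets of the sizes $k_w$ are needed, which proves the first bound.

*Minimization.* All row counts take time $O^*(\sum_Sq^{|S|})=O^*((q+1)^n)$. By (1), take $n_w=R(S_w)$ throughout. Let $\mathrm{opt}(S)$ be the least cost of a subtree with base set $S$. An *item* is either a variable, with size $q$ and cost 0, or an optimal subtree on a set $B$, with size $R(B)$ and cost $\mathrm{opt}(B)$.

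Suppose a family of items partitions $U$ and has product of sizes $P$. Call $P-R(U)\ge0$ its *excess*. A subfamily with union $U'$ and product $P'$ has no greater excess, because $R(U)\le R(U')P/P'$.

Now consider the inputs to the top table of an optimal subtree. Any subfamily with $P'\le\sqrt P$ has excess at most $\Lambda$. Indeed, drawing it out costs at most $\Lambda P'$ and saves at least

$$(P'-R(U'))P/P'\ge(P'-R(U'))P'.$$

List the inputs in any order and select the first at which the running product exceeds $\sqrt P$, or any input if $P=1$. The inputs before it and those after it form two possibly empty families, each with excess at most $\Lambda$.

For $R(U)\le P\le R(U)+\Lambda$, let $J(U,P)$ be the least total cost of a family partitioning $U$ with product $P$, or infinity if none exists. Start with $J(\varnothing,1)=0$. Removing an item does not increase excess, so these values can be computed by trying each possible last item. Define

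$$G_U(a)=\min\{aP_1P_2+J(U_1,P_1)+J(U_2,P_2)\},$$

where $U_1,U_2$ partition $U$ and $P_1,P_2$ lie in the stated ranges. This is the lower envelope of $O^*(2^{|U|})$ lines. It can be built in time $O^*(2^{|U|})$ and evaluated by binary search.

For a singleton, $\mathrm{opt}(S)=q\lambda(R(S))$. For larger $S$, the top table of an optimal subtree has at least two inputs, and so

$$\mathrm{opt}(S)=\min\big\{\mathrm{cost}(i)+G_{S-B}\big(\lambda(R(S))\,\mathrm{size}(i)\big)\big\}$$

over items $i$ with base $B\subsetneq S$. Every term is the cost of an actual subtree, and the preceding argument shows that an optimal one occurs. Computing $\mathrm{opt}$, then $J$, then $G$ for sets of increasing size takes time $O^*(3^n)$. This completes the proof.

### Proof of Theorem 2

Assume $K\ge2$. Let $r(S)$ be the rank of $M(f,S)$ over $GF(2)$, and let $\mathcal F=\{S:r(S)\le K\}$. This family is closed under complementation and contains every set sought.

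*Finding $\mathcal F$.* For each variable $v$ and $0\le i\le K$, choose random functions $\alpha_v^i,\zeta_v^i:Q\to\mathbb F$, and form

$$N_S(i,j)=\sum_x f(x)\prod_{v\in S}\alpha_v^i(x_v)\prod_{v\notin S}\zeta_v^j(x_v).$$

For fixed $i,j$, the values for all $S$ are obtained by applying a $2\times q$ matrix along each coordinate. If $r(S)\le K$, then $\det N_S=0$. Otherwise the determinant is a nonzero polynomial of degree at most $(K+1)n$, since suitable unit vectors select a nonsingular submatrix of $M(f,S)$. Thus $\mathcal F$ is found with high probability in time $O^*(K^3q^n)$.

*Cutting the variables.* We need the inequality

$$r(S\cap S')\le r(S)r(S')\tag{2}$$

of Cadney *et al.* [18]. To verify it over $GF(2)$, choose $r(S)$ columns spanning those of $M(f,S)$. Arrange each as a matrix with rows indexed by assignments to $S\cap S'$ and columns by assignments to $S-S'$. Each is a submatrix of $M(f,S')$, and their columns together span those of $M(f,S\cap S')$. This proves (2), and complementation gives the same bound for unions.

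Put $\epsilon=((\log K)^2/n)^{1/3}$, which tends to zero. Begin with all variables in one part, and repeatedly select a largest part $A$. If some $S\in\mathcal F$ divides $A$ into two pieces of size at least $\epsilon n$, make this division. Otherwise stop.

There are at most $1/\epsilon$ final parts $A_1,A_2,\dots$, each an intersection of at most $1/\epsilon$ members of $\mathcal F$. By (2), every union of parts has rank at most $r=\lceil K^{1/\epsilon^2}\rceil$. For the last selected part $A$, each member of $\mathcal F$ contains or omits fewer than $\epsilon n$ of its variables. Hence

$$|\mathcal F|\le2^{\,n-|A|+H(\epsilon)n+1}.\tag{3}$$

Say that a function has *width* $a$ if it is written over $GF(2)$ as a product $B_1(x_{A_1})B_2(x_{A_2})\cdots$ of matrices with dimensions at most $a$, the first a row and the last a column. Choose a row basis for each $M(f,A_1\cup\dots\cup A_i)$ and express the restrictions of each basis row in the next basis. This writes $f$ with width $r$ in time $O^*(q^nr^{O(1)})$.

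Fixing variables does not increase width. Widths add under sums, by block matrices, and multiply under products, by Kronecker products. For a function of width $a$, one can find a nonzero value or establish that there is none in time $O^*(q^{|A|}a^{O(1)})$. To do so, proceed through the parts, keeping at most $a$ partial assignments whose partial products span all partial products (Raz and Shpilka [19]).

*Checking one set.* Fix $S\in\mathcal F$. A *class* is the set of all assignments to $S$ having a given row. A *test* specifies the entry of a row in one column and has width at most $r+1$. Classes will be removed one at a time at shallow leaves of decision trees, as in Blum [20].

Suppose $i$ classes have been found, each with a representative. Maintain $i$ conjunctions of at most $\log K$ tests such that the indicator of each found class is a sum of some of them. For another such conjunction $g$, let $C_g$ be the set of assignments satisfying $g$ and lying in no found class. Since $g$ is constant on classes, the indicator of $C_g$ is $g$ plus the indicators of the found classes satisfying $g$. It is therefore a sum of at most $i+1$ conjunctions.

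Begin a round with the empty conjunction. If $C_g$ is empty, then $R(S)=i$. If it is nonempty and $i=K$, then $R(S)>K$. Otherwise find $u_0\in C_g$ and search for a nonzero value of

$$1_{C_g}(u)\,\big(f(u,y)+f(u_0,y)\big).$$

If there is none, $C_g$ is a new class, and the round ends with $g$ added to the list. If there is one, column $y$ divides $C_g$ into two nonempty sets, which are treated in the same way. Should every node of depth at most $\lfloor\log K\rfloor$ divide, there are more than $K$ classes and the check ends.

The check uses $O(K^2)$ searches on functions of width at most

$$2r(K+1)(r+1)^{\log K}=2^{O(\epsilon^{-2}\log^2K)}=2^{O(\epsilon n)}.$$

It thus takes time $q^{|A|}2^{o(n)}$. By (3), all checks together take time $q^{n+o(n)}$. Wiring now proceeds as in Theorem 1, and this completes the proof.

### Proofs of the Lemmas

*Proof of Lemma 1:* Divide $X$ into $\lfloor\sqrt n\rfloor$ blocks of nearly equal sizes $m_i$. Divide $\kappa$ and $\mu$ nearly equally into as many integers $\kappa_i$ and $\mu_i$. By Stirling's formula, block $i$ has

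$$\binom{m_i}{\kappa_i}\binom{\kappa_i}{\mu_i}(q-1)^{\mu_i}=2^{(E+o(1))\sqrt n}$$

patterns of size $\kappa_i$ and weight $\mu_i$. Greedily select *codewords* among them so that no two share a subpattern of size $\kappa_i-\Delta$. Each selection excludes at most $(qn^2)^\Delta=2^{o(\sqrt n)}$ patterns. The variables of $\varphi$ can therefore be distributed among the blocks, and each codeword labeled by a truth assignment to the variables given to its block, so that every such assignment occurs.

Forbid every pattern within one block that is contained in no codeword. Next, for each clause, consider the at most $c$ blocks holding its variables and every choice of codewords in those blocks that falsifies it. Forbid every union of subpatterns of these codewords having the sizes $\kappa_i-\Delta$. All these patterns are nonempty and short, and they can be listed in time $2^{o(n)}$.

In each block an admissible pattern lies within a codeword, which proves 1). The codewords of a satisfying assignment form an admissible pattern, since a subpattern of size $\kappa_i-\Delta$ determines its codeword. This proves 2). Finally, an admissible pattern of size at least $\kappa-\Delta$ has size at least $\kappa_i-\Delta$ in every block. The codewords containing its pieces falsify no clause, which proves 3).

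*Proof of Lemma 2:* If $u$ does not contain $\pi$, some member of $C$ does not contain $\pi$. The corresponding function takes the value $\pi$, which no other function takes. This gives $d-b(s)$ functions. The remaining ones are constant. The constant *good* arises from the empty pattern, and the constant *bad* arises exactly when $u$ is not admissible.

*Proof of Lemma 3:* Dias da Silva and Hamidoune [21] proved that sums of $j$ distinct elements from a set of $h$ residues modulo a prime $p$ take at least $\min\{p,j(h-j)+1\}$ values. Here $j(h-j)\ge h^2/4-q^2>p$, so all pointer values occur.

The two pointers satisfy $\psi'=\psi+\delta\bmod p$ with $\delta$ independent of the setting. If $L<\delta<p$, choosing $\psi=0$ gives different outputs. If $1\le\delta\le L$, choosing $\psi=p-\delta$ does so. Hence $\delta=0$, and directing the pointer to any position compares the two bits there.

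*Use of the lemmas:* Each reduction below builds one or two truth tables in time $O^*(q^n)$ from a formula on $v$ variables, where $n=v/((1-\eta)E)+O(1)$. Suppose the resulting problem can be solved in time $O(\Gamma_0^{\,n})$ with $q<\Gamma_0<2^E$. For sufficiently small $\eta$, this decides satisfiability in time $O(2^{(1-\delta)v})$ with $\delta>0$ independent of $c$, contradicting SETH.

### Proof of Theorem 3

With $K=1$, an algorithm must distinguish the zero function from every function having a single 1. This requires $\Omega(q^n)$ probes, so it remains to treat $q<\Gamma_0<2^{H(\sigma)}q^\beta$.

As $\omega$ increases from 0 to $\sigma(q-1)/q$, the quantity $E-H(\sigma)$ increases continuously from 0 to $\sigma\log q$. Choose a rational $\omega$ inside this interval with

$$\Gamma_0<2^E<2^{H(\sigma)}q^\beta.$$

*Construction.* Let $\nu=\lceil\log n\rceil$ and $|Y|=\nu\ell$. Divide $Y$ into $\ell$ sets of $\nu$ variables, whose sums modulo $q$ form a string $\bar y\in Q^\ell$. Put $\kappa=k-|Y|$ and $\mu=\lfloor\omega n\rfloor$, and apply Lemma 1 to $\varphi$.

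Identify $d$ strings of $Q^\ell$ with the short patterns. The *label* of $(x,y)$ is $\tau(x,\bar y)$ if $\bar y$ is one of these strings and is $\bar y$ otherwise. The record consists of $x$ and the label. Let $f$ be the pointer function when $x$ has weight at most $\mu+1$, and let $f$ be zero otherwise.

Let $B(s)=\sum_{i\le\mu+1}\binom si(q-1)^i$. For $s=\sigma n+o(n)$, the terms grow geometrically because $\omega<\sigma(q-1)/q$. Passing from $s$ to $s+1$ multiplies term $i$ by $(s+1)/(s+1-i)$. Thus $B(s+1)/B(s)$ tends to $\sigma/(\sigma-\omega)$, which lies strictly between 1 and $q$. Fix constants $1<r_0<r_1<q$ bounding this ratio for all $|s-\kappa|\le|Y|+|Z|$ and large $n$.

For a set $S$ of size $k$, write $i=|S\cap Z|$ and $j=|Y-S|$. Then $|S\cap X|=\kappa+j-i$, and

$$B(\kappa+j-i)\,q^i\ge B(\kappa)\,r_0^{\,j}(q/r_1)^i.\tag{4}$$

*Sets with $i=j=0$.* Let $u$ be the part of a row's assignment lying in $X$. If its weight exceeds $\mu+1$, the row is zero. By Lemma 3 with $I\subseteq Z$, all other rows are nonzero. Two of them agree exactly when they have the same $u$ and the same labels on all completions of weight at most $\mu+1$.

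If $u$ has weight at most $\mu$, Lemma 2 applies to these completions. It gives $q^\ell-b(\kappa)+2$ rows, less one if $u$ is admissible. If $u$ has weight $\mu+1$, there is only one such completion. It has size $m>\kappa$ and is not admissible, so Lemma 2 applied to that full assignment gives $q^\ell-b(m)+2$ rows. Therefore

$$R(S)=R_0-\#\{\text{admissible assignments to }S\cap X\text{ of weight at most }\mu\},\tag{5}$$

where $R_0\le B(\kappa)q^\ell$ is easily computed and does not depend on $S$ or $\varphi$.

*Other sets with at least $h$ free variables in $Z$.* Set the free variables of $X\cup Y$ to zero. At most $j/\nu$ digits of $\bar y$ have no variable in $S$. Since $d=o(q^{\ell/2})$, each $u$ of weight at most $\mu+1$ occurs with at least

$$\max\{1,\;q^{\ell-j/\nu}-d\}\ge(1-o(1))\,q^{\ell-2j/\nu}$$

labels. Lemma 3 separates rows differing in $u$, in this label, or on $S\cap Z$. By (4) and $i+j\ge1$,

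$$R(S)\ge(1-o(1))B(\kappa)q^\ell\,(r_0q^{-2/\nu})^j(q/r_1)^i>R_0.$$

*Sets with fewer than $h$ free variables in $Z$.* Fix $Y$ and use only patterns $u$ of weight at most $\mu+1-h$. There are at least $B(\kappa+j-i)(qn)^{-h}$ of these, since every pattern of weight at most $\mu+1$ is within $h$ changes of one. Apply Lemma 3 to $h$ free variables of $X$, with all other free variables zero. The weight limit is respected, and rows differing in $u$ or on $S\cap Z$ are distinct. Since $h\log n+\ell=o(|Z|)$,

$$R(S)\ge B(\kappa)(q/r_1)^{|Z|-h}(qn)^{-h}>B(\kappa)q^\ell\ge R_0.$$

Take $K=R_0-1$. By (5) and Lemma 1, some set of size $k$ has $R(S)\le K$ exactly when $\varphi$ is satisfiable. Also $\log K\le(E-H(\sigma))n+o(n)$, so $K\le q^{\beta n}$ for large $n$. This completes the proof.

### Proof of Theorem 4

We may assume $\Gamma_0>q$. Let $|Y|=\ell$ and $V=X\cup Y$. Apply Lemma 1 with $\kappa=\lfloor qm/(q+1)\rfloor$ and $\mu=\lfloor(q-1)m/(q+1)\rfloor$, so that $2^E=q+1$. Write $\Sigma x$ for the sum of the digits of $x$, and put $s(S)=|S\cap X|$.

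*Construction.* For $i=1,2$, define

$$W_i=(q-1)(m-\kappa+i\Delta)+2,\qquad a_i(s)=\max\{0,\;(q-1)(s-\kappa+i\Delta)+1\}.$$

The digit sums of the completions of a pattern of size $s$ are $(q-1)(m-s)+1$ consecutive integers. They miss exactly $a_i(s)$ residues modulo $W_i$.

Partition $Q^\ell$ into *groups* as follows.

1) For each residue modulo $W_1$, form a *test group* of $d$ strings with digit sum divisible by $q$, and identify its members with the short patterns.

2) A *line* is a set $\{y+(a,\dots,a):a\in Q\}$, with addition modulo $q$. Take the lines disjoint from the test groups, discard fewer than $W_2$ of them, and assign equally many of the rest to each residue modulo $W_2$. Each retained line is a group.

3) Each remaining string is a group by itself.

Since $q$ divides $\ell$, the value $\Sigma y\bmod q$ is constant on every group. The fraction $\gamma$ of strings outside the retained lines is at most $q(dW_1+W_2)/q^\ell=o(1/n)$.

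The *label* of $(x,y)$ has two fields. The first names the group of $y$. For a test group or line, the second is $y$ whenever $\Sigma x$ is congruent to that group's residue. At other $x$ it is $\tau(x,y)$ for a test group and 0 for a line. For a singleton it is always 0.

Let $e=\Sigma x+\Sigma y\bmod q$. The record consists of $e$, the label, and half of $x$: the first half if $e=0$ and the second half otherwise, padded to a common length. Let $f_\varphi$ be the pointer function of this record. The groups, field layout, and prime depend only on $n$.

*Rows of the labels.* Let $g(x,y)$ consist of all of $x$ together with the label. For $U\subseteq V$, let $\theta(U)$ be the number of distinct rows of $M(g,U)$ divided by $q^{|U|}$.

Suppose $Y\not\subseteq U$. If two different assignments have equal rows, they agree on $U\cap X$, and every common completion puts their strings $y,y'$ in the same group. These strings are different but share a digit, so the group is a test group. Its residue must also be missed, which requires $s(U)\ge\kappa-\Delta$. Consequently

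$$\theta(U)\ge1-\gamma,\qquad\text{and }\ \theta(U)=1\ \text{ if }s(U)<\kappa-\Delta.\tag{6}$$

Suppose instead that $Y\subseteq U$, and fix an assignment to $U\cap X$. A line contributes one row if its residue is missed and $q$ rows otherwise. A test group contributes the number in Lemma 2 if its residue is missed and $d$ otherwise. With $s=s(U)$, this gives

$$q^{|U|}\theta(U)=T(s)-a_1(s)\,\#\{\text{admissible assignments to }U\cap X\},\tag{7}$$

where $T(s)$ is independent of $\varphi$. It also shows that $\theta(U)$ is within $\gamma$ of $1-(1-1/q)a_2(s)/W_2$.

Now $W_2\le n$ for large $n$. Thus, whenever $Y\subseteq U'$, $s(U')\ge\kappa-2\Delta$, and either $Y\not\subseteq U$ or $s(U)<s(U')$, we have

$$\theta(U)-\theta(U')\ge\frac1{2n}-2\gamma\ge\frac1{3n}.\tag{8}$$

*Rows of $f_\varphi$.* Call $S$ *late* if $V\subseteq S$. Call it *regular* if it is not late and leaves at least $h$ variables of $Z$ free. Four facts are needed.

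a) *If $S$ is regular, then $R(S)=\theta(S\cap V)q^{|S|}$.* By Lemma 3 with $I\subseteq Z$, assignments with equal rows agree on $S\cap Z$ and have equal records for every completion in $V$. A free variable of $V$ makes $e$ take every value, exposing both halves of $x$. Thus their rows of $g$ agree. Conversely, $g(x,y)$ and $z$ determine both the extended record and the pointer.

b) *If $S$ is not late and $|S|\le n-3h$, then $R(S)\ge q^{|S|-\ell}$.* For regular sets this follows from a). Otherwise at least $h$ variables of $X$ are free. Apply Lemma 3 to them, choosing $j$ first to make $e=0$ and then to make $e=1$ in one of the two rows. If the rows are equal, the fields for $e$ agree, and the assignments then agree on all of $S-Y$.

c) *If $|S|\le n/2$, then $R(S)=q^{|S|}$.* At least $n/2-o(n)$ variables of $X$ are free. Fix the free variables of $Y\cup Z$, and choose $I$ among those of $X$. As in b), assignments with equal rows agree on $S-Y$, and by Lemma 3 their group names agree. For a singleton group this finishes the argument. Otherwise, the free variables of $X-I$ produce at least $W_2$ consecutive sums, since $m-\kappa\le n/3+o(n)$. Choose them so that $\Sigma x$ has the group's residue under every setting with $\lfloor h/2\rfloor$ ones. The second label field is then $y$, and Lemma 3 gives agreement on $Y$.

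d) *For late $S$, the value $R(S)$ is independent of $\varphi$, and $R(V)\le q^{n/2+o(n)}$.* The function $f_\varphi(x,y,\cdot)$ is determined by the record and the contribution of $x$ to the pointer. There are at most $q^{n/2+o(n)}$ such pairs. For each $x$, the set of records is independent of $\varphi$, because $x$ contains both a forbidden pattern and the empty pattern.

*The form of an optimal system.* By c), a table with at most $n/2$ variables in its base set can be deleted with its subtree. Feeding those variables directly to its parent does not enlarge the parent, so the cost falls. In an optimal system the base sets therefore intersect pairwise and are nested. A table whose only input is another table can also be deleted. An optimal system is thus a chain

$$\varnothing=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_t=X\cup Y\cup Z$$

with cost

$$\sum_{i=1}^t\lambda(R(S_i))\,R(S_{i-1})\,q^{|S_i-S_{i-1}|}.\tag{9}$$

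By d), the two-table system with $S_1=V$ costs less than $q^{m+2\ell}$.

Every member of an optimal chain is regular or late. Otherwise the first late member omits fewer than $h$ variables. Refine the chain by adding one variable at a time, arranging that a variable of $V$ is the last added to that member. The set $U$ of size $n-3h$ in the refinement is not late, so b) gives

$$R(U)\ge q^{m+|Z|-3h}>q^{m+2\ell}.$$

But if $S_{i-1}\subseteq U\subseteq S_i$, then table $i$ has at least $R(U)$ entries. This contradicts optimality.

Let $j$ be the last index for which $Y\not\subseteq S_j$ or $s(S_j)<\kappa-\Delta$. Then $S_j$ is regular, and table $j+1$ has $\theta(S_j\cap V)q^{|S_{j+1}|}$ entries. Consider two possible changes.

1) If $Y\not\subseteq S_j$, replace $S_1,\dots,S_j$ by one set $U$ consisting of $Y$ and $\kappa-2\Delta$ variables of $S_{j+1}\cap X$.

2) If $Y\subseteq S_j$ and $s(S_{j+1})>\kappa$, insert a set $U$ obtained from $S_j$ by adding variables of $S_{j+1}\cap X$ until $s(U)=\kappa-\Delta$.

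In either case $U$ is regular, and its table costs at most $\Lambda q^{|S_{j+1}|-\Delta}$. By (8), the table with base set $S_{j+1}$ saves at least $q^{|S_{j+1}|}/(3n)$. Since $q^\Delta>3n\Lambda$, either change would improve the system. Neither case can therefore occur, and every optimal chain has the following properties.

(i) Each member is late, or is regular with $s(S)<\kappa-\Delta$, or is regular and contains $Y$.

(ii) Some regular member contains $Y$ and has $\kappa-\Delta\le s(S)\le\kappa$.

*Comparison of costs.* Let $\varphi_0$ be a fixed unsatisfiable formula, encoded with the same parameters. Consider any set of the kinds listed in (i). By (6), (7), a), d), and Lemma 1, its row count for $f_{\varphi_0}$ is unchanged when the set is moved by a permutation of $X$. Its row count for $f_\varphi$ is no greater than that for $f_{\varphi_0}$, with equality if $\varphi$ is unsatisfiable. Since optimal chains for both functions satisfy (i), their least costs are equal when $\varphi$ is unsatisfiable.

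If $\varphi$ is satisfiable, admissible patterns exist in every size up to $\kappa$. Take an optimal chain for $f_{\varphi_0}$ and permute $X$ so that the member in (ii) meets $X$ in the domain of an admissible pattern. The cost for $f_{\varphi_0}$ is unchanged. On passing to $f_\varphi$, no row count in the chain increases, and by (7) the count at this nontop member decreases. Hence (9) strictly decreases.

Thus $\varphi$ is satisfiable exactly when $f_\varphi$ has a cheaper system than $f_{\varphi_0}$. Two minimizations decide this, and the proof is complete.
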